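\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[scale={0.72,0.76}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short proof of the learning rate for localized deep nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep nets can learn at a rate governed by the intrinsic dimension of
the data. Chui, Lin and Zhou constructed a net with three hidden
layers that, from $m$ samples on a $d$-dimensional manifold, estimates
a regression function of regularity $s$ with mean squared error
$\mathcal O(m^{-2s/(2s+d)})$. We give a short, self-contained proof
that covers the net with and without fine-tuning, for every input
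distribution. A known identity for ratios reduces the probabilistic
part to the variance of a sum. No conditioning on the inputs, binomial
inverse moment, estimate for empty cells, or bound on the overlap of
cells is needed. We also make explicit two necessary corrections to
the printed definitions of the estimators, which the original proofs
use tacitly.
\end{abstract}

\section{Introduction}

High-dimensional data often lie on a set of much smaller dimension,
and one aim of the theory of deep learning is to explain how a network
can profit from this. Chui, Lin and Zhou \cite{CLZ} gave an explicit
answer for inputs on a $d$-dimensional manifold in $\mathbb R^D$.
Their net computes local coordinates as in \cite{CM}, cuts the
manifold into small cells by the localized approximation of
\cite{CLM}, and averages the observed outputs in each cell. A
fine-tuned version deals with points that belong to several cells.
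Their main result, Theorems 1 and 2 of \cite{CLZ}, is that both
versions learn a function of regularity $s\in(0,1]$ at the rate
$\mathcal O(m^{-2s/(2s+d)})$.

The difficulty is that a cell average has a random denominator, which
can be small or zero. The proof in \cite{CLZ}, like the textbook proof
for partitioning estimates \cite[Theorem 4.3]{GKKW}, conditions on the
inputs, bounds the expected reciprocal of the denominator through the
binomial distribution, and has to treat empty cells separately.

In this paper we never take that reciprocal. We use only that a cell
average $\bar y$ is bounded and solves the linear equation
$U=\bar y\,T$, where $T$ counts the inputs in the cell and $U$ sums
their outputs. Both facts remain true for an empty cell. By an
identity familiar from the study of ratio estimators, the error of
$\bar y$ is then controlled by the variances of $U$ and $T$. Since
both nets take convex combinations of cell averages, one further
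inequality proves both theorems. The geometric part is also shortened:
$d$ of the $D$ ambient coordinates already serve as local coordinates.
No result of \cite{CLZ}, \cite{CM} or \cite{GKKW} is used in our
proofs.

The estimators we study are those analyzed in the proofs of
\cite{CLZ}. The defining formulas printed in its arXiv version omit
localizing factors, and we show that without these factors the
estimators are not consistent.

Section \ref{Sec.Construction} builds the nets, and Section
\ref{Sec.Rates} states the results. Section \ref{Sec.Related} compares
the argument with earlier ones and credits its ingredients. The
theorems are proved in Section \ref{Sec.Proofs}.

\section{Construction of Deep Nets}\label{Sec.Construction}

As in \cite{CLZ}, let $\X\subseteq[-1,1]^D$ be a compact connected
$d$-dimensional $C^\infty$ submanifold without boundary, with geodesic
distance $d_G$, and let $(x_i,y_i)\in\X\times[-M,M]$, $1\le i\le m$,
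be the sample. The activation functions are $\sigma_0=I_{[0,\infty)}$
and $\sigma_2(t)=(\max\{t,0\})^2$, where $I_A$ denotes the indicator
of $A$. We write $\|\cdot\|$ for the Euclidean norm and put $0/0=0$.

\subsection{Localized approximation and local coordinates}

Two Heaviside layers compute the indicator of a closed box
$Q=\prod_{\ell=1}^r[a_\ell,b_\ell]$, as in \cite{CLM}:
\begin{equation}\label{box}
 I_Q(\xi)=\sigma_0\Big\{\sum_{\ell=1}^r
 \big[\sigma_0(\xi_\ell-a_\ell)+\sigma_0(b_\ell-\xi_\ell)\big]
 -2r+\tfrac12\Big\}.
\end{equation}
Indeed, the sum is $2r$ on $Q$ and at most $2r-1$ elsewhere. One layer
of square-rectifiers reproduces any coordinate of $x\in\X$, because
\begin{equation}\label{linear}
 4t=\sigma_2(1+t)-\sigma_2(1-t),\qquad |t|\le1.
\end{equation}
For $q\in\mathbb N$, let $A_\bj$, $\bj\in\{1,\dots,2q\}^D$, be the
closed cubes of side $1/q$ that tile $[-1,1]^D$.

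\begin{proposition}\label{Prop.charts}
There exist $q\in\mathbb N$, $\alpha>0$ and nets
$N_{2,\bj}:\X\to\mathbb R^d$, each with one hidden layer of
$\sigma_2$-neurons, such that for every $\bj$ and all
$x,x'\in A_\bj\cap\X$,
\begin{equation}\label{chart}
 N_{2,\bj}(x)\in[-1,1]^d
 \qquad\text{and}\qquad
 \alpha\,d_G(x,x')\le\|N_{2,\bj}(x)-N_{2,\bj}(x')\|.
\end{equation}
\end{proposition}

\noindent{\bf Proof.} Given $\xi\in\X$, some projection $\pi$ onto $d$
of the $D$ coordinates is injective on the tangent space at $\xi$. By
the inverse function theorem, $\pi$ maps an open neighborhood $V$ of
$\xi$ in $\X$ diffeomorphically onto a ball. After shrinking the ball,
the derivative of the inverse map is bounded by some $L>0$. For
$x,x'\in V$, this inverse carries the segment from $\pi x$ to $\pi x'$
to a curve in $\X$ joining $x$ to $x'$, so
$d_G(x,x')\le L\|\pi x-\pi x'\|$.

Cover $\X$ by finitely many such sets $V$, and let $1/\alpha$ be the
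largest of their constants $L$. Choose $q$ so that $\sqrt D/q$ is less
than a Lebesgue number of this cover for the Euclidean metric. Each
$A_\bj\cap\X$ then lies in some $V$, and we take for $N_{2,\bj}$ the
corresponding $\pi$. It maps $\X$ into $[-1,1]^d$, and it is a net of
the required kind by (\ref{linear}). $\Box$

\medskip
From now on, fix \emph{any} $q$, $\alpha$ and nets $N_{2,\bj}$ with
the properties in Proposition \ref{Prop.charts}, chosen independently
of the sample and of $m$. The first layer of \cite{CLZ} is selected so
as to satisfy (\ref{chart}), with $q=q^*$, so our results apply to it
as well as to the one just constructed.

\subsection{Learning via deep nets}

For $n\in\mathbb N$, let $C_\bk$, $\bk\in\{1,\dots,2n\}^d$, be the
closed cubes of side $1/n$ that tile $[-1,1]^d$. Let $\Lambda$ be the
set of pairs $\lambda=(\bj,\bk)$, and define the \emph{cells}
\[
 H_\lambda=\{x\in A_\bj\cap\X:\ N_{2,\bj}(x)\in C_\bk\}.
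\]
By (\ref{chart}), these closed sets cover $\X$, and
\begin{equation}\label{cells}
 |\Lambda|=(2q)^D(2n)^d,\qquad
 d_G(x,x')\le\frac{\sqrt d}{\alpha n}
 \quad\text{for }x,x'\in H_\lambda.
\end{equation}
Moreover, $I_{H_\lambda}(x)=I_{A_\bj\times C_\bk}(x,N_{2,\bj}(x))$ is
a net with three hidden layers, by (\ref{box}) and (\ref{linear}). Put
\[
 T_\lambda=\sum_{i=1}^mI_{H_\lambda}(x_i),\qquad
 U_\lambda=\sum_{i=1}^my_iI_{H_\lambda}(x_i),\qquad
 \bar y_\lambda=\frac{U_\lambda}{T_\lambda}.
\]
For every sample, including those with $T_\lambda=0$, we have
\begin{equation}\label{facts}
 U_\lambda=\bar y_\lambda T_\lambda
 \qquad\text{and}\qquad|\bar y_\lambda|\le M.
\end{equation}
Let $\Lambda_x=\{\lambda\in\Lambda:x\in H_\lambda\}$. The first
estimator returns the average of the cell that contains $x$:
\begin{equation}\label{N3}
 N_3(x)=\bar y_{\lambda(x)},\qquad\lambda(x)\in\Lambda_x.
\end{equation}
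If $x$ lies in several cells, $\lambda(x)$ may be chosen by any
measurable rule.

\subsection{Fine-tuning}

The fine-tuned estimator pools all the cells that contain $x$:
\begin{equation}\label{N3F}
 N_3^F(x)
 =\frac{\sum_{\lambda\in\Lambda}U_\lambda I_{H_\lambda}(x)}
       {\sum_{\lambda\in\Lambda}T_\lambda I_{H_\lambda}(x)}
 =\frac{\sum_{\lambda\in\Lambda_x}T_\lambda\bar y_\lambda}
       {\sum_{\lambda\in\Lambda_x}T_\lambda}.
\end{equation}

Formulas (\ref{N3}) and (\ref{N3F}) are the forms in which the two
estimators are written in Step 1 of the respective proofs in
\cite{CLZ}, and all the subsequent estimates there concern them. The
quotients printed in Section 2 of that paper are different. With
$\Lambda_x^\circ=\{(\bj,\bk):N_{2,\bj}(x)\in C_\bk\}$, they read
\begin{equation}\label{printed}
 P(x)=\frac{\sum_{\lambda\in\Lambda_x^\circ}U_\lambda}
           {\sum_{\lambda\in\Lambda}T_\lambda},
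 \qquad
 P^F(x)=\frac{\sum_{\lambda\in\Lambda_x^\circ}U_\lambda}
             {\sum_{\lambda\in\Lambda_x^\circ}T_\lambda}.
\end{equation}
Thus the factor $I_{A_\bj}(x)$ is missing from both, and the
denominator of $P$ is not localized at $x$. Proposition
\ref{Prop.printed} below shows that (\ref{printed}) cannot be the
intended definition.

\section{Learning Rate Analysis}\label{Sec.Rates}

Let the pairs $(x_i,y_i)$ be independent, with a common Borel
distribution $\rho$ on $\X\times[-M,M]$. We denote by $\rho_X$ the
distribution of the input, by $f_\rho(x)=\E[y\mid x]$ the regression
function, and by $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. One
assumption suffices.

\begin{assumption}\label{Ass}
For some $s\in(0,1]$ and $c_0>0$, we have
$|f_\rho(x)-f_\rho(x')|\le c_0\,d_G(x,x')^s$ for all $x,x'\in\X$.
\end{assumption}

The following are Theorems 1 and 2 of \cite{CLZ}. Both hold with the
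constant
\[
 C=2c_0^2d^s\alpha^{-2s}+8\cdot4^d(2q)^DM^2,
\]
which depends neither on $m$ nor on $\rho_X$.

\begin{theorem}\label{Thm1}
If Assumption \ref{Ass} holds and $n=\lceil m^{1/(2s+d)}\rceil$, then
\[
 \E\big[\|N_3-f_\rho\|_\rho^2\big]\le C\,m^{-\frac{2s}{2s+d}}.
\]
\end{theorem}

In \cite{CLZ}, this theorem carries a further continuity assumption on
$\rho_X$, whose only role is to discard the boundaries of the cells as
a null set. We do not need it. When the boundaries are $\rho_X$-null,
the value $N_3(x)$ may also be changed whenever one of
$x,x_1,\dots,x_m$ lies on a boundary, since this leaves the expected
error unchanged. So in that case Theorem \ref{Thm1} covers every
convention on the boundaries.

\begin{theorem}\label{Thm2}
If Assumption \ref{Ass} holds and $n=\lceil m^{1/(2s+d)}\rceil$, then
\[
 \E\big[\|N_3^F-f_\rho\|_\rho^2\big]\le C\,m^{-\frac{2s}{2s+d}}.
\]
\end{theorem}

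The next proposition serves only to justify our reading of the
definitions. It plays no part in the proofs of the theorems.

\begin{proposition}\label{Prop.printed}
Let $\X$ be the unit circle in $\mathbb R^2$, with any first layer as
in Proposition \ref{Prop.charts}, and let $M=s=1$ and
$n=\lceil m^{1/3}\rceil$.
\begin{enumerate}
\item[(a)] If $\rho_X$ is uniform and $y\equiv1$, then
$\liminf_{m\to\infty}\E[\|P-f_\rho\|_\rho^2]\ge1$.
\item[(b)] For some $\rho$ satisfying Assumption \ref{Ass}, we have
$\E[\|P^F-f_\rho\|_\rho^2]\ge1/512$ for all $m$.
\end{enumerate}
\end{proposition}

\section{Related Work and Discussions}\label{Sec.Related}

The architecture and its learning rate are due to Chui, Lin and Zhou
\cite{CLZ}. Their first layer comes from Chui and Mhaskar \cite{CM}.
Proposition \ref{Prop.charts} replaces it by the standard description
of a submanifold as a local graph; linear charts were already used in
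network constructions by Shaham, Cloninger and Coifman \cite{SCC}. As
in \cite{CLZ}, the first layer depends on $\X$ and is not learned from
the sample. Later results on regression over manifolds, such as
\cite{JSLH,KLR}, concern networks fitted by least squares, which are
different estimators.

The simplest earlier route to the theorems that we know is to regard
$N_3$ as a partitioning estimate and to follow Gy\"orfi, Kohler,
Krzy\.zak and Walk \cite[Lemma 4.1 and Theorem 4.3]{GKKW}. For a cell
of probability $p$ that contains $T$ inputs, this route consists of
\begin{enumerate}
\item[(i)] a bias--variance decomposition conditional on
$x_1,\dots,x_m$, with a computation of the conditional variance;
\item[(ii)] the inequality $\E[I_{\{T>0\}}/T]\le2/((m+1)p)$, proved by
summing binomial probabilities;
\item[(iii)] a separate bound $p(1-p)^m\le1/(em)$ for the contribution
of the event $T=0$.
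\end{enumerate}
For $N_3^F$, the argument is run a second time in \cite{CLZ}, with the
addition of
\begin{enumerate}
\item[(iv)] the overlap bound $|\Lambda_x|\le2^{D+d}$ and the
Cauchy--Schwarz inequality.
\end{enumerate}
In our proof, the identity (\ref{identity}) and the variance of a sum
replace (i)--(iii). Step (iv) and the second run are unnecessary,
because a convex combination is no farther from a given number than
the farthest of its terms. As by-products, the factor $2^{D+d}$
disappears from the sampling error, and pairwise independence of the
samples is enough. The classical route has one advantage: it applies
to unbounded noise of bounded conditional variance. We use the
hypothesis $|y|\le M$ of \cite{CLZ} in an essential way.

The ratio device is not new, and we do not claim Lemma \ref{Lem}
below. It is the mean squared error bound for self-normalized
importance sampling in Agapiou, Papaspiliopoulos, Sanz-Alonso and
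Stuart \cite[Theorem 2.1]{APSS}, for a weight that is an indicator. We
include its whole proof. Related expansions were applied to kernel
regression by Collomb and by Doukhan and Lang (see \cite{DL}), and the
exchange of an empirical denominator for its expectation appears in
proofs of strong consistency \cite[Chapter 23]{GKKW}. Empirical cell
averages are compared with their population values by Binev, Cohen,
Dahmen, DeVore and Temlyakov \cite{BCDDT}, who prove exponential tail
bounds. Recently, Bettinger, Portier and Saumard \cite{BPS} obtained
pointwise and uniform bounds, with logarithmic factors, for general
local averages by Vapnik--Chervonenkis methods. Our contribution is
the observation that the ratio identity, applied to one cell at a time
and followed by convexity, proves both theorems of \cite{CLZ} in full.

\section{Proofs of the main results}\label{Sec.Proofs}

Write $p_\lambda=\rho_X(H_\lambda)$ and
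$\Lambda_+=\{\lambda\in\Lambda:p_\lambda>0\}$. For
$\lambda\in\Lambda_+$, let
\[
 \mu_\lambda=\frac1{p_\lambda}\int_{H_\lambda}f_\rho\,d\rho_X
\]
be the mean of $f_\rho$ over the cell. We begin with a lemma about a
single cell.

\begin{lemma}\label{Lem}
For every $\lambda\in\Lambda_+$, we have
$p_\lambda\,\E[(\bar y_\lambda-\mu_\lambda)^2]\le4M^2/m$.
\end{lemma}

\noindent{\bf Proof.} We drop the index $\lambda$. Since $\E T=mp$,
$\E U=mp\mu$ and $U=\bar yT$,
\begin{equation}\label{identity}
 mp\,(\bar y-\mu)=(U-\E U)-\bar y\,(T-\E T).
\end{equation}
The variables $U$ and $T$ are sums of $m$ independent terms with
second moments at most $M^2p$ and $p$, respectively. As
$|\bar y|\le M$, squaring (\ref{identity}) gives
\[
 m^2p^2\,\E[(\bar y-\mu)^2]\le2\Var U+2M^2\Var T\le4M^2mp.
\]
Division by $m^2p$ proves the lemma. $\Box$

\medskip
\noindent{\bf Proof of Theorems \ref{Thm1} and \ref{Thm2}.} Let $N$ be
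either $N_3$ or $N_3^F$.

\smallskip
{\it Step 1: Error decomposition.} By (\ref{N3}) and (\ref{N3F}),
$N(x)$ is a convex combination of the numbers $\bar y_\lambda$,
$\lambda\in\Lambda_x$. (If the denominator in (\ref{N3F}) is zero,
then these numbers and $N_3^F(x)$ are all zero.) By (\ref{cells}) and
Assumption \ref{Ass}, for $\lambda\in\Lambda_+$ and $x\in H_\lambda$,
\[
 |\mu_\lambda-f_\rho(x)|\le
 \omega:=c_0\Big(\frac{\sqrt d}{\alpha n}\Big)^s.
\]
There are finitely many cells, so $\Lambda_x\subseteq\Lambda_+$ for
$\rho_X$-almost every $x$. For such $x$,
\[
 (N(x)-f_\rho(x))^2
 \le\max_{\lambda\in\Lambda_x}(\bar y_\lambda-f_\rho(x))^2
 \le2\omega^2+2\sum_{\lambda\in\Lambda_+}
 I_{H_\lambda}(x)(\bar y_\lambda-\mu_\lambda)^2.
\]

{\it Step 2: Learning rate deduction.} Integrate with respect to
$\rho_X$, take expectations, and apply Lemma \ref{Lem} and
(\ref{cells}):
\[
 \E\big[\|N-f_\rho\|_\rho^2\big]
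 \le2\omega^2+2\sum_{\lambda\in\Lambda_+}
 p_\lambda\,\E[(\bar y_\lambda-\mu_\lambda)^2]
 \le\frac{2c_0^2d^s}{\alpha^{2s}n^{2s}}
 +\frac{8M^2(2q)^D(2n)^d}{m}.
\]
Since $m^{1/(2s+d)}\le n\le2m^{1/(2s+d)}$, the right-hand side is at
most $Cm^{-2s/(2s+d)}$. This proves both theorems. $\Box$

\medskip
It remains to verify the two examples concerning the printed formulas.

\medskip
\noindent{\bf Proof of Proposition \ref{Prop.printed}.} (a) The
denominator of $P(x)$ is at least $m$, because the cells cover $\X$.
The numerator has at most $2(2q)^2$ terms, and each has expectation
$mp_\lambda=\mathcal O(m/n)$ by (\ref{cells}). Hence
$\E[P(x)]=\mathcal O(1/n)$ uniformly in $x$. Since $f_\rho\equiv1$,
the claim follows from Jensen's inequality.

(b) Choose a proper closed arc $\Gamma$ of positive length that lies
in some $A_\bj$, and let $u$ be its midpoint. The function $N_{2,\bj}$
is continuous on the circle and, by (\ref{chart}), injective on
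$\Gamma$. So $N_{2,\bj}(u)$ lies strictly between its values at the
ends of $\Gamma$. The intermediate value theorem on the complementary
arc gives a point $v\notin\Gamma$ with $N_{2,\bj}(v)=N_{2,\bj}(u)$.
Let $\rho$ give mass $1/2$ to each of $(u,1)$ and $(v,0)$. Then
Assumption \ref{Ass} holds with
$f_\rho(x)=\min\{1,d_G(x,v)/d_G(u,v)\}$.

If $N_{2,\bj}(u)\in C_\bk$, then $u\in H_{(\bj,\bk)}$ and
$(\bj,\bk)\in\Lambda_v^\circ$. The numerator of $P^F(v)$ is therefore
at least $|\{i:x_i=u\}|$. The denominator is at most $8m$, since a
point lies in at most four squares $A_\bj$, and in at most two cells
for each of them. Thus $\E[P^F(v)]\ge1/16$, and
\[
 \E\big[\|P^F-f_\rho\|_\rho^2\big]
 \ge\tfrac12\,\E[P^F(v)^2]\ge\tfrac1{512}.\qquad\Box
\]

\end{document}
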